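# A Sharp Conditioning Threshold for the Global Convergence of a Trust-Region Algorithm with Truncated Craig Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, El-Alem, and Maciel illustrated their convergence theory for equality constrained optimization with an algorithm that obtains its normal component by stopping Craig's method at the trust-region boundary. They asserted that this step meets the hypotheses of the theory. We show that it need not, and we find exactly how well conditioned the constraints must be for convergence to be guaranteed.

Under the standard assumptions and in exact arithmetic, a bound $\gamma$ on the condition number of the constraint Jacobian guarantees global convergence if and only if $\gamma<1+\sqrt2$. At the threshold there is a polynomial problem in three variables on which an open set of starting points is attracted to four infeasible points, although every predicted and actual reduction is positive. Above the threshold the algorithm, as stated, fails on an open set of problems.

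We also treat a left preconditioner of condition number at most $p$, used in Craig's method but not in the merit function. If $\gamma$ bounds the preconditioned condition number, the exact condition is $p(\gamma^2-1)<2\gamma$. Taking the best point of the Craig path enlarges this region to $(p-1)(\gamma-1)<2$. Beyond that, no rule that selects a point of the path can guarantee a decrease.

**Key Words:** Equality Constrained Optimization, Trust Regions, Global Convergence, Craig's Method, Preconditioning, Counterexample.

**AMS subject classifications.** 65K05, 90C55, 65F10.

## 1. Introduction

We study a trust-region algorithm for the problem

$$(\mathrm{EQC})\equiv\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& C(x)=0,\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ and $m<n$.

Dennis, El-Alem, and Maciel [6] proved global convergence for a class of algorithms whose normal and tangential step components each give a fraction of Cauchy decrease. For large problems they proposed computing the normal component by Craig's method [3], truncated in the manner of Steihaug [16] and Toint [17]. Section 9.2.1 and Lemma 9.5 of [6] claim that this component gives the required decrease. The proof treats the Craig iterates as minimizers of the residual, whereas they minimize the error.

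The general theory is unaffected. The question is whether it can be improved so as to cover this algorithm. That seems plausible, since the truncated Craig step always moves closer to the linearized feasible set. Our purpose is to find exactly how far such an improvement can go.

Let $p\ge1$ bound the condition number of the preconditioner, so that $p=1$ without preconditioning. Let $\gamma>1$ bound that of the preconditioned Jacobian, and put

$$\omega(\kappa)=\tfrac12(\kappa-\kappa^{-1}).$$

Under the standard assumptions of [6] we prove the following.

1. If $p\,\omega(\gamma)<1$, the algorithm is globally convergent. For $p=1$ this condition reads $\gamma<1+\sqrt2$.
2. If $p\,\omega(\gamma)\ge1$, then for every setting of its parameters the algorithm fails on some polynomial problem, from an open set of starting points. The merit function decreases strictly, and the radius and penalty parameter never change.
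3. If $p\,\omega(\gamma)>1$, there is also a failure that persists under all small $C^2$ perturbations of $f$ and $C$. In it, the ratio test accepts some steps whose predicted and actual reductions are both negative.
4. A different choice of point on the Craig path can guarantee the required decrease if and only if $\omega(p)\omega(\gamma)<1$.

Norms are Euclidean and arithmetic is exact. We write $A=\nabla C(x)^T$ for the Jacobian, $A^+$ for its pseudoinverse, and $\operatorname{cond}(A)=\|A\|\|A^+\|$. The index $k$ counts outer iterations, a subscript $+$ marks the next iterate, and a superscript $(j)$ counts Craig iterations. References to parts of [6] are to its 1993 revision.

Sections 2 and 3 recall the decrease condition and Craig's method, and Section 4 discusses earlier work. Section 5 states the algorithm. Section 6 bounds the decrease along the Craig path, and Section 7 constructs problems with prescribed cycles. The main results are in Section 8. Section 9 gives an example that can be checked by hand, and Section 10 concludes.

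## 2. The conditions on the normal component

Let $A$ have full row rank, let $b=-C(x)\neq0$, and let $\Delta>0$ be the radius allowed for the normal component. The decrease in the linearized constraint violation is the concave quadratic

$$h(s)=\|b\|^2-\|b-As\|^2=2b^TAs-\|As\|^2 .$$

The Cauchy step $s^{\rm cp}$ maximizes $h$ over the nonnegative multiples of $A^Tb$ of norm at most $\Delta$. A normal component $s^n$ gives a *fraction of Cauchy decrease* if $h(s^n)/h(s^{\rm cp})$ is bounded below by a fixed positive number.

The theory in [6] uses its requirements on $s^n$ in the form

$$\|s^n\|\le\min\{\Delta,\;K_1\|b\|\},\qquad h(s^n)\ge K_2\|b\|\min\{\|b\|,\Delta\},\tag{2.1}$$

with positive constants independent of the iteration. See (5.1) and (7.2) there.

## 3. Craig's algorithm

Let $P$ be a nonsingular $m\times m$ matrix, and set $M=PAA^TP^T$. Apply the conjugate gradient method to $Mv=Pb$, starting from zero, and call its iterates $v^{(j)}$. The Craig iterates and residuals are

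$$s^{(j)}=A^TP^Tv^{(j)},\qquad r^{(j)}=b-As^{(j)} .$$

The method written out in [6] has $P=I$. Preconditioning is recommended there without details, and the above is its usual form. The first iterate is

$$s^{(1)}=\frac{\|Pb\|^2}{\|A^TP^TPb\|^2}\,A^TP^TPb.\tag{3.1}$$

We use three standard facts about conjugate gradients [10].

- The vectors $Pr^{(j)}$ are mutually orthogonal, and each is orthogonal to all earlier search directions.
- The increments $s^{(j+1)}-s^{(j)}$ are mutually orthogonal.
- The last iterate is $A^+b$.

The *Craig path* is the polygon through $0,s^{(1)},s^{(2)},\dots,A^+b$. The norm increases strictly along it, so each of its points satisfies

$$\|s\|\le\|A^+\|\,\|b\|.\tag{3.2}$$

The *dogleg step* $s^{\rm dog}$ of [6] is the last point of the path with norm at most $\Delta$. We also consider the *best-point step* $s^{\rm best}$, a maximizer of $h$ over the points of the path with norm at most $\Delta$.

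## 4. Existing results

### 4.1. Truncated Krylov steps

The steps of Steihaug [16] and Toint [17] rest on two properties: the norm increases along the path, and the model decreases. For strictly convex models, Yuan [18] proved that the truncated step gives at least half of the optimal decrease.

For the normal subproblem, both properties hold for the LSQR iterates of Paige and Saunders [13]; see Cartis, Gould, and Toint [1]. Dahito and Orban [4] study the conjugate residual method as a trust-region solver. Lalee, Nocedal, and Plantenga [11] use a dogleg through the Cauchy point, and our examples do not apply to that step.

Craig's method has only the first property. It has been known since Hestenes and Stiefel [10] that conjugate gradient residuals can grow. Chen and Meurant [2] give a sharp comparison of the smallest residual so far with the optimal one. For steepest descent on a quadratic, Nocedal, Sartenaer, and Zhu [12] show that the gradient norm can increase only if the Hessian has condition number above $3+2\sqrt2=(1+\sqrt2)^2$. Our constant has the same origin, and we claim no novelty for Lemmas 6.1 and 6.2.

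These linear results do not decide whether the nonlinear algorithm converges, since it may reject a poor step or recover from one. We know of no earlier nonconvergence example or convergence threshold for it.

### 4.2. Constructions of counterexamples

Prescribing a cycle and then fitting a function to it is a familiar technique; see Powell [14] and Dai [5]. Here the fitted Jacobian must also obey a sharp condition number bound on a whole convex set. We arrange this by composing a linear map with a holomorphic function that has no critical points. The interpolation argument is that of Gunning and Narasimhan [9]. Forstnerič [8] proves much more general results of this kind.

## 5. Statement of the algorithm

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$ and $q(s)=\ell+\nabla_x\ell^Ts+\frac12s^THs$. Let the columns of $W$ be a basis for the null space of $A$. The parameters are *admissible* if

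$$0<r<1,\quad 0<\eta_1<\eta_2<1,\quad 0<\alpha_1<1<\alpha_2,\quad \beta>0,\quad 0<\delta_{\min}\le\delta_0\le\delta_{\max}.$$

The following is Algorithm 6.1 of [6] with the Craig dogleg step. Its penalty update is due to El-Alem [7].

**Algorithm 5.1.** Start from $x_0$ with $\delta=\delta_0$ and $\rho=1$.

**step 1.** Stop if $\|W^T\nabla_x\ell\|+\|C\|\le\varepsilon_{tol}$.

**step 2.** Set $\Delta=r\delta$ and $s^n=s^{\rm dog}$, or $s^n=0$ if $C=0$. Choose $s^t$ with $As^t=0$ and $\|s^n+s^t\|\le\delta$ that satisfies the tangential fraction of Cauchy decrease condition of [6, §5.1]. Set $s=s^n+s^t$ and choose $\lambda_+$.

**step 3.** Set $h=h(s^n)$ and $\psi=q(s)-q(0)+(\lambda_+-\lambda)^T(C+As)$. If $\psi>\rho h/2$, replace $\rho$ by $2\psi/h+\beta$.

**step 4.** Set $d=\|C(x)\|^2-\|C(x+s)\|^2$ and

$$Pred=-\psi+\rho h,\qquad Ared=\ell(x,\lambda)-\ell(x+s,\lambda_+)+\rho d .$$

**step 5.** If $Ared/Pred<\eta_1$, set $\delta=\alpha_1\|s\|$ and return to step 2. Otherwise accept $s$. The new radius is $\max\{\delta,\delta_{\min}\}$ if $Ared/Pred<\eta_2$, and $\min\{\delta_{\max},\max\{\delta_{\min},\alpha_2\delta\}\}$ if not. Update $H$ and return to step 1.

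### 5.1. The standard assumptions

The *standard assumptions* are A1–A6 of [6]. All iterates and trial points lie in a convex set $\Omega$ on which $f,C\in C^2$ and $A$ has full row rank. The functions $f$ and $C$, their first two derivatives, $(AA^T)^{-1}$, and $W$ are bounded on $\Omega$. The sequences $\{H_k\}$ and $\{\lambda_k\}$ are bounded.

Our positive results use the following theorem.

**Theorem 5.2** ([6, Theorems 8.1 and 8.3]). *Let the standard assumptions hold, and let the normal components in Algorithm 5.1 be chosen by any rule satisfying (2.1). Then the algorithm terminates for every $\varepsilon_{tol}>0$.*

We say that a run is *of type $(p,\gamma)$* if the standard assumptions hold and, at every iteration,

$$\operatorname{cond}(P)\le p,\qquad\operatorname{cond}(PA)\le\gamma.\tag{5.1}$$

The matrix $P$ may depend on the iteration, although it is constant in our examples.

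### 5.2. The choices made in the examples

Our examples have $n=3$ and $m=2$. They use the least-squares multiplier $\lambda=-(AA^T)^{-1}A\nabla f$, the exact Hessian $H=\nabla^2_x\ell$, and a unit vector $W$. The component $s^t$ is the truncated conjugate gradient step for the reduced problem. That problem has one variable, so $s^t$ is its exact minimizer whenever the curvature is positive and the minimizer lies inside the trust region.

Suppose in particular that

$$f(x)=\tfrac12x_3^2\quad\text{and } C \text{ does not depend on } x_3.\tag{5.2}$$

Then $\lambda=0$, $W=e_3$, and $s^n$ has zero third component. If $|x_3|<(1-r)\delta$, then $s^t=-x_3e_3$ and $\psi=-x_3^2/2$, so

$$Pred=\tfrac12x_3^2+\rho h,\qquad Ared=\tfrac12x_3^2+\rho d.\tag{5.3}$$

After one such step is accepted, $x_3$ remains zero.

## 6. The decrease along the Craig path

Throughout this section we assume (5.1).

### 6.1. Growth of the residual

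We begin with a form of the Kantorovich inequality.

**Lemma 6.1.** *Let $G$ be symmetric positive definite with $\operatorname{cond}(G)\le\kappa^2$. If $v\neq0$ and $w^Tv=0$, then*

$$|w^TGv|\le\omega(\kappa)\,\frac{\|w\|}{\|v\|}\,v^TGv .$$

*Equality holds for $G=\operatorname{diag}(\kappa^2,1)$ and $v=(1,\kappa)^T$.*

*Proof.* Scale so that $\|v\|=1$ and the eigenvalues of $G$ lie in $[1,\kappa^2]$. The matrix $(G-I)(\kappa^2I-G)$ is positive semidefinite, so

$$\|Gv\|^2\le(1+\kappa^2)v^TGv-\kappa^2\le\frac{(1+\kappa^2)^2}{4\kappa^2}(v^TGv)^2=(1+\omega(\kappa)^2)(v^TGv)^2 .$$

Hence the component of $Gv$ orthogonal to $v$ has norm at most $\omega(\kappa)v^TGv$. The equality case follows by substitution. □

**Lemma 6.2.** *The Craig residuals satisfy $\|Pr^{(j+1)}\|\le\omega(\gamma)\|Pr^{(j)}\|$. Equality holds for $j=0$ when*

$$PA=\begin{bmatrix}\gamma&0&0\\0&1&0\end{bmatrix},\qquad Pb=\begin{bmatrix}1\\ \gamma\end{bmatrix}.\tag{6.1}$$

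*Proof.* Put $w=Pr^{(j)}$ and $v=Pr^{(j+1)}$, and assume $v\ne0$. The vector $M^{-1}(w-v)$ is a multiple of the latest search direction, so it is orthogonal to $v$. Thus $v^TM^{-1}v=w^TM^{-1}v$. Lemma 6.1 with $G=M^{-1}$ gives $\|v\|\le\omega(\gamma)\|w\|$.

For (6.1), formula (3.1) gives $Pr^{(1)}=\omega(\gamma)(-\gamma,1)^T$. □

### 6.2. The dogleg step

The next lemma replaces the claim made for Craig's method in [6, Lemma 9.5].

**Lemma 6.3.** *If $p\,\omega(\gamma)<1$, then*

$$h(s^{\rm dog})\ge\big(1-p^2\omega(\gamma)^2\big)\|b\|\min\{\|b\|,\;\Delta/\|A^+\|\}.\tag{6.2}$$

*If $P=I$ and $\gamma\le1+\sqrt2$, the minimum of $h(s^{\rm dog})/h(s^{\rm cp})$ over all $A,b,\Delta$ with $\operatorname{cond}(A)\le\gamma$ is exactly $1-\omega(\gamma)^4$.*

*Proof.* Since $\omega(\gamma)<1$, Lemma 6.2 gives, for every $j\ge1$,

$$\|r^{(j)}\|\le\|P^{-1}\|\,\omega(\gamma)\|Pb\|\le p\,\omega(\gamma)\|b\| .$$

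So $h(s^{(j)})\ge(1-p^2\omega(\gamma)^2)\|b\|^2$. Because $h$ is concave and $h(0)=0$, the same bound holds for $s^{\rm dog}$ with the extra factor $\min\{1,\Delta/\|s^{(1)}\|\}$. Now (3.2) gives (6.2).

For the second assertion, let $\|b\|=1$ and $w=\|r^{(1)}\|\le\omega(\gamma)\le1$. Since $r^{(1)}\perp b$,

$$h(ts^{(1)})=2t-(1+w^2)t^2.\tag{6.3}$$

This is largest at $t=1/(1+w^2)\le1$. If the trust-region boundary is reached by then, $s^{\rm dog}=s^{\rm cp}$.

Otherwise $h(s^{\rm cp})=1/(1+w^2)$. By Lemma 6.2 and concavity, $h\ge1-w^2$ on the path beyond $s^{\rm cp}$. The ratio is therefore at least $1-w^4\ge1-\omega(\gamma)^4$. Equality holds for (6.1) with $\Delta=\|s^{(1)}\|$. □

### 6.3. The best point of the path

We now ask what any other truncation rule could achieve.

**Lemma 6.4.** *Put $\epsilon=1-\omega(p)\omega(\gamma)$ and $K=1+p\,\omega(\gamma)$. If $\epsilon>0$, then*

$$h(s^{\rm best})\ge(\epsilon/K)^2\|b\|\min\{\|b\|,\;\Delta/\|A^+\|\}.$$

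*If $\epsilon\le0$, there are $P,A,b$ satisfying (5.1) for which $h(ts^{(1)})<0$ for all $t>0$.*

*Proof.* Apply Lemma 6.1 with $G=(PP^T)^{-1}$, $v=Pb$, and $w=Pr^{(1)}$. Together with Lemma 6.2 it gives

$$b^Tr^{(1)}\le\omega(p)\omega(\gamma)\|b\|^2.\tag{6.4}$$

Hence $b^TAs^{(1)}\ge\epsilon\|b\|^2$. Also $\|As^{(1)}\|\le\|b\|+\|r^{(1)}\|\le K\|b\|$.

If $\epsilon>0$, take $t=\min\{\epsilon/K^2,\Delta/\|s^{(1)}\|\}\le1$. Then $h(ts^{(1)})\ge\epsilon t\|b\|^2$, and (3.2) gives the bound.

If $\epsilon\le0$, prescribe $PA$ and $Pb$ by (6.1), which fixes $Pr^{(1)}$. Rotate and, if necessary, reflect the equality case of Lemma 6.1 with $\kappa=p$. This gives a matrix $G$ for which $P=G^{-1/2}$ makes (6.4) an equality. Then $b^TAs^{(1)}=\epsilon\|b\|^2\le0$, while $As^{(1)}\ne0$. □

Without preconditioning, $s^{\rm best}$ is at least as good as the Cauchy step. The next result shows that it nevertheless has no analogue of Yuan's one-half theorem.

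**Proposition 6.5.** *Let $P=I$ and $\gamma\ge8$, and put $h^\star=\max_{\|s\|\le\Delta}h(s)$. The infimum of $h(s^{\rm best})/h^\star$ over all data with $\operatorname{cond}(A)\le\gamma$ lies between $3/\gamma^2$ and $80/\gamma^2$.*

*Proof.* If $s^{\rm cp}$ is on the boundary, then $h(s^{\rm cp})\ge\Delta\|A^Tb\|\ge h^\star/2$. Otherwise (6.3) gives $h(s^{\rm cp})\ge\|b\|^2/(1+\omega(\gamma)^2)\ge3h^\star/\gamma^2$. This proves the lower estimate.

For the upper estimate, let $\tau=\gamma/4\ge2$, $b=e_1$, $\Delta=\sqrt2\,\tau$, and

$$A=\begin{bmatrix}1/\tau&0&0&0\\1&1&0&0\\0&2/\tau&1&0\end{bmatrix}.$$

Using Frobenius norms, $\operatorname{cond}(A)^2\le(3+5/\tau^2)(2\tau^2+6+4/\tau^2)\le16\tau^2$.

The first iterates are $s^{(1)}=\tau e_1$ and $s^{(2)}=\tau(e_1-e_2)$, with residuals $-\tau e_2$ and $2e_3$. The path leaves the trust region at $s^{(2)}$. On the first segment $h\le1/(1+\tau^2)$. On the second, $h=1-(1-t)^2\tau^2-4t^2<0$. But $h^\star\ge h(s^{(2)}/5)=1/5$. □

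## 7. Problems with prescribed cycles

We build constraints for which the dogleg step carries each vertex of a square to the next. Lemma 7.1 supplies a polynomial without critical points. Lemma 7.2 computes the step for constraints made from such a polynomial. Lemma 7.3 shows that two free parameters remain at each vertex, and Section 8 uses them to make the square attract.

We identify $\mathbb R^2$ with $\mathbb C$.

### 7.1. An interpolation lemma

**Lemma 7.1.** *Let $z_0,\dots,z_3$ lie on the four open coordinate half-axes, one on each. Let complex numbers $F_k$, $F_k'\ne0$, and $F''_k$ be given, and let $R>0$. There is a polynomial $F$ with $F(0)=0$ and*

$$F(z_k)=F_k,\qquad F'(z_k)=F'_k,\qquad F''(z_k)=F''_k\qquad(k=0,\dots,3),$$

*whose derivative has no zero in $|z|\le R$.*

*Proof.* Let $\Gamma$ be the union of the segments $[0,z_k]$. Choose a continuous $g:\Gamma\to\mathbb C\setminus\{0\}$ with $g(0)=1$ such that

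$$g(z)=F_k'\exp\big((z-z_k)F''_k/F'_k\big)\ \text{ near } z_k,\qquad\int_0^{z_k}g\,dz=F_k .$$

This is possible because, on each segment, it asks only for a regular $C^1$ plane curve from $0$ to $F_k$ with a given initial velocity and a given final arc.

Since $\Gamma$ is contractible, $g=e^G$ with $G$ continuous, and $G$ is affine near each $z_k$. Let $G_0$ be a polynomial with the same value and slope as $G$ at each $z_k$. Put $\Pi(z)=\prod_k(z-z_k)^2$. Then $V^\star=(G-G_0)/\Pi$ extends continuously to $\Gamma$.

On the Banach space of continuous complex functions on $\Gamma$, define a continuously differentiable map into $\mathbb C^4$ by

$$\mathcal I(V)=\Big(\int_0^{z_k}\exp(G_0+\Pi V)\,dz\Big)_{k=0}^3 .$$

We have $\mathcal I(V^\star)=(F_k)$. The derivative at $V^\star$ is $V\mapsto(\int_0^{z_k}g\Pi V\,dz)_k$. It is onto, as one sees by taking $V$ supported inside a single segment.

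The compact set $\Gamma$ has empty interior and connected complement. By Mergelyan's theorem [15, Theorem 20.5], polynomials are therefore dense in our space. Hence the derivative maps some polynomials $V_0,\dots,V_3$ to a basis of $\mathbb C^4$. By the implicit function theorem, any polynomial close enough to $V^\star$ can be corrected by a combination of these to a polynomial $V$ with $\mathcal I(V)=(F_k)$.

The entire function $E(z)=\int_0^z\exp(G_0+\Pi V)$ meets all thirteen interpolation conditions, and $E'$ never vanishes. To each Taylor polynomial of $E$, add the polynomial of degree at most $12$ that restores these conditions. The corrections tend to zero, so the derivatives of the corrected polynomials converge to $E'$ uniformly on $|z|\le R$. Any sufficiently late one serves as $F$. □

### 7.2. A family of problems

Fix $p\ge1$, $\gamma>1$, and $\Delta=r\delta_0$. Put

$$\sigma=\frac{\gamma^2-1}{\gamma^2+1},\qquad L=\operatorname{diag}(\sqrt{1+\sigma},\sqrt{1-\sigma}),\qquad P=\operatorname{diag}(1,1/p).$$

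Then $\operatorname{cond}(L)=\gamma$ and $\omega(\gamma)^2=\sigma^2/(1-\sigma^2)$.

Let $F$ be a polynomial with $F(0)=0$ and with no critical point in $|z|\le3$. Writing $y=(x_1+ix_2)/\Delta$, we consider

$$f(x)=\tfrac12x_3^2,\qquad C(x)=\begin{bmatrix}\operatorname{Re}F(Ly)\\ p\operatorname{Im}F(Ly)\end{bmatrix},\qquad\Omega=\{x:\|x\|\le2\Delta\}.\tag{7.1}$$

Thus $PC=F(Ly)$, condition (5.2) holds, and $x=0$ is a solution. Scaling the variables by a scalar scales the Craig path by the same factor. We may therefore compute the normal component in the variable $y$, with radius one.

At points where $F(Ly)\ne0$, define

$$N=\frac{F(Ly)}{F'(Ly)},\qquad u=LN,\qquad \mathbf n=\frac u{|u|}=e^{i\phi},\qquad\Lambda=\frac{|N|^2}{|u|}.$$

**Lemma 7.2.** *For (7.1), $\operatorname{cond}(PA)=\gamma$ throughout $\Omega$. At infeasible points of $\Omega$,*

$$\nabla_y|F|^2=2|F|^2\mathbf n/\Lambda,\qquad s^{(1)}=-\Lambda\mathbf n.\tag{7.2}$$

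*If $t=1/\Lambda\le1$, the dogleg step moves $y$ to $T(y)=y-\mathbf n$, and*

$$P(C+As^{\rm dog})=(1-t+itw)F,\qquad w^2=\omega(\gamma)^2\sin^22\phi,\tag{7.3}$$

*where $w$ is a smooth real function of $y$.*

*Proof.* The Jacobian of $y\mapsto F(Ly)$ is $v\mapsto F'\cdot Lv$. Multiplication by $F'\ne0$ is a similarity, so the condition number is $\gamma$.

The transposed Jacobian maps $F$ to $L(\overline{F'}F)=|F'|^2u=|F|^2\mathbf n/\Lambda$. This and (3.1) give (7.2).

The vector $P(C+As^{(1)})$ is orthogonal to $F$, so it equals $iwF$ with $w$ real and smooth. Thus

$$(1+w^2)|F|^2=\|PAs^{(1)}\|^2=|F'|^2\Lambda^2|L\mathbf n|^2 .$$

Since $\Lambda=|N|\,|L^{-1}\mathbf n|$, we obtain

$$1+w^2=|L\mathbf n|^2|L^{-1}\mathbf n|^2=\frac{1-\sigma^2\cos^22\phi}{1-\sigma^2}.$$

This is the formula for $w^2$. Finally, $s^{\rm dog}=ts^{(1)}$ when $t\le1$. □

Since $\Omega$ is compact, any run on (7.1) with the choices of Section 5.2 whose trial points stay in $\Omega$ is of type $(p,\gamma)$.

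### 7.3. The step near a square

Put $\mathbf n_k=i^ke^{i\pi/4}$ and $\hat y_k=i^{k+1}/\sqrt2$, so that $\hat y_{k+1}=\hat y_k-\mathbf n_k$. Near $\hat y_k$ we use coordinates $(\xi,\chi)$ defined by

$$y=\hat y_k+\xi\,\mathbf n_k+\chi\,\mathbf n_{k+1}.$$

We write $(\xi_+,\chi_+)$ for the coordinates of $T(y)=y-\mathbf n$ near $\hat y_{k+1}$. The symbol $O_2$ denotes a real analytic function that is $O(\xi^2+\chi^2)$. In the frame $(\mathbf n_k,\mathbf n_{k+1})$,

$$L^2=\begin{bmatrix}1&\sigma_k\\ \sigma_k&1\end{bmatrix},\qquad\sigma_k=(-1)^{k+1}\sigma .\tag{7.4}$$

**Lemma 7.3.** *Let $c_k>0$, $\Lambda_k>0$, $a_k$, and $b_k$ be real sequences of period four. The polynomial $F$ in (7.1) can be chosen so that $F(L\hat y_k)=c_k$ and, near $\hat y_k$,*

$$\xi_+=\chi-\vartheta+O_2,\qquad\chi_+=-\xi+O_2,\tag{7.5}$$

$$\Lambda=\Lambda_k(1+\nu-2\sigma_k\vartheta)+O_2,\qquad w^2=\omega(\gamma)^2+O_2,\tag{7.6}$$

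*where*

$$\nu=a_k\xi+(a_k\sigma_k-b_k)\chi,\qquad\vartheta=(a_k\sigma_k+b_k)\xi+a_k\chi .$$

*Proof.* The points $z_k=L\hat y_k$ lie on the four half-axes. As a function of $z$, $N=F/F'$ satisfies $N'=1-FF''/(F')^2$. So Lemma 7.1, with $R=3$, lets us prescribe $F=c_k$, any nonzero value of $N$, and any value of $N'$ at each $z_k$.

Choose $N(z_k)$ so that $u(\hat y_k)=u_k:=(1-\sigma^2)\Lambda_k\mathbf n_k$. Let $J$ denote multiplication by $i$. The derivative of $u$ with respect to $y$ is

$$(\operatorname{Re}N')L^2+(\operatorname{Im}N')LJL,\qquad\text{and}\qquad LJL=(\det L)J .$$

We can therefore choose $N'(z_k)$ to make this derivative equal to $|u_k|(a_kL^2+b_kJ)$. By (7.4),

$$u=|u_k|\big((1+\nu)\mathbf n_k+\vartheta\,\mathbf n_{k+1}\big)+O_2,\qquad \mathbf n=\mathbf n_k+\vartheta\,\mathbf n_{k+1}+O_2 .$$

Since $\mathbf n_k=-\mathbf n_{k+2}$, this gives (7.5).

Expanding $\Lambda=u^TL^{-2}u/|u|$ with (7.4) gives the first part of (7.6). The second follows from (7.3), because $\sin^22\phi$ takes its maximum value $1$ at $\hat y_k$. □

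## 8. The main results

### 8.1. Convergence below the threshold

**Theorem 8.1.** *If $p\,\omega(\gamma)<1$, every run of Algorithm 5.1 of type $(p,\gamma)$ terminates, for every $\varepsilon_{tol}>0$.*

*Proof.* The standard assumptions bound $\|A^+\|$. Hence (3.2) and (6.2) imply (2.1), and Theorem 5.2 applies. □

### 8.2. Monotone failure at the threshold

The following example cannot be excluded by testing the signs of the reductions.

**Theorem 8.2.** *Let $p\,\omega(\gamma)\ge1$, let the parameters be admissible, and let $\varepsilon_{tol}<1$. There are a polynomial problem of the form (7.1) and a nonempty open set of starting points for which Algorithm 5.1, with the choices of Section 5.2, behaves as follows.*

1. *The run is of type $(p,\gamma)$ and never terminates.*
2. *Every trial step is accepted and has $h>0$, $Pred>0$, and $Ared>0$.*
3. *The radius always equals $\delta_0$, and the penalty parameter always equals $1$.*
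4. *The iterates approach a cycle of four points, and $\|C(x_k)\|$ decreases strictly to $1$.*

*Proof.* By decreasing $\gamma$ we may assume $p\,\omega(\gamma)=1$. Then $\omega(\gamma)\le1$, so $\sigma^2\le1/2$. Fix $\theta\in(\eta_1,\eta_2)$ and put

$$\mu=1-\theta,\qquad Q_k=\frac{2\sigma_k\mu-1}{1-2\sigma_k\mu+\mu^2}.$$

The denominator is positive. Since $4\sigma^2\mu^2\le2\mu^2<2$,

$$|Q_0Q_1|=\frac{|1-4\sigma^2\mu^2|}{(1+\mu^2)^2-4\sigma^2\mu^2}\le\frac1{1+\mu^4}<1.\tag{8.1}$$

Apply Lemma 7.3 with

$$c_k=\Lambda_k=1,\qquad a_k=1-\mu^2Q_k,\qquad b_k=-a_k\sigma_k-\mu(1+Q_k).$$

We first find an open set of orbits of $T$ that approach the square. We then show that the algorithm follows them.

*i) The orbits of $T$.* By (7.5),

$$\xi_+=\mu(1+Q_k)\xi+\mu^2Q_k\chi+O_2,\qquad\chi_+=-\xi+O_2 .$$

Introduce a new variable $\zeta$ by $\chi=\xi(\zeta-1/\mu)$. Each $O_2$ term becomes $\xi^2$ times an analytic function of $(\xi,\zeta)$. Hence $T$ induces a map that is analytic near $(\xi,\zeta)=(0,0)$:

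$$\xi_+=\xi\big(\mu+\mu^2Q_k\zeta+O(\xi)\big),\qquad\zeta_+=\frac{Q_k\zeta}{1+\mu Q_k\zeta}+O(\xi).\tag{8.2}$$

This map fixes the origin. Its Jacobian there is lower triangular with diagonal $(\mu,Q_k)$. The composition of four consecutive maps has eigenvalues $\mu^4$ and $(Q_0Q_1)^2$, so by (8.1) the origin is asymptotically stable.

Moreover, (8.2) preserves the sign of $\xi$ near the origin. Thus every orbit that starts sufficiently near the origin with $\xi>0$ stays as near as we wish, keeps $\xi>0$, and tends to the origin. The corresponding points $y_0$ form a nonempty open set.

*ii) The step is $T$.* Below, $o(1)$ refers to $(\xi,\zeta)\to0$ with $\xi>0$. When $\zeta=0$, substitution gives

$$\vartheta=-(\mu+1/\mu)\xi,\qquad\nu=-\big(2\sigma_k/\mu+Q_k(1-2\sigma_k\mu+\mu^2)\big)\xi .$$

By the definition of $Q_k$, we then have $\nu-2\sigma_k\vartheta=\xi$. So (7.6) yields

$$\Lambda=1+\xi(1+o(1))>1.\tag{8.3}$$

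By Lemma 7.2, the dogleg step moves $y$ to $T(y)$.

*iii) The reductions.* At each vertex $F=1$, so $(\operatorname{Im}F)^2=O_2$. With (7.2) this gives

$$\|C\|^2=|F|^2+O_2=1+2\xi+O_2 .$$

Therefore

$$d=2(\xi-\xi_+)+O(\xi^2)=2\theta\xi(1+o(1)).$$

Let $Z=(1-t+itw)F$, as in (7.3). At each vertex $t=1$ and $Z$ is purely imaginary. Hence $(\operatorname{Re}Z)^2$ and $(1-t)^2$ are $O_2$. Since $p^2w^2=1+O_2$,

$$\|C+As^{\rm dog}\|^2=(\operatorname{Re}Z)^2+p^2(\operatorname{Im}Z)^2=p^2|Z|^2+O_2=t^2|F|^2+O_2 .$$

Using (8.3),

$$h=(1-t^2)|F|^2+O_2=2\xi(1+o(1)).$$

Along orbits that start near enough to the origin we thus have $h>0$ and $d/h\in(\eta_1,\eta_2)$ at every step.

*iv) The updates.* Since $\psi=-x_3^2/2\le0<h$, step 3 leaves $\rho=1$. By (5.3) and continuity, the first ratio $Ared/Pred$ lies in $(\eta_1,\eta_2)$ for all small enough initial $x_3$. This condition and $|x_3|<\min\{\Delta,(1-r)\delta_0\}$ define a nonempty open set of starting points.

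All later iterates have $x_3=0$, and their ratios equal $d/h$. So every step is accepted, the radius stays $\delta_0$, and the iterates stay in $\Omega$. Finally, $d>0$ and $\xi\to0$ show that $\|C(x_k)\|$ decreases strictly to $1$. □

Theorems 8.1 and 8.2 together give the threshold.

**Corollary 8.3.** *Fix admissible parameters. Every run of Algorithm 5.1 of type $(p,\gamma)$ terminates for every $\varepsilon_{tol}>0$ if and only if $p(\gamma^2-1)<2\gamma$. Without preconditioning, the condition is $\gamma<1+\sqrt2$.*

### 8.3. Failure on an open set of problems

Above the threshold, failure does not need finely tuned data.

**Theorem 8.4.** *Let $p\,\omega(\gamma)>1$, let the parameters be admissible, and let $\varepsilon_{tol}<1/2$. There are a closed ball $\Omega\subset\mathbb R^3$, a constant matrix $P$, a nonempty open set of pairs $(f,C)$ in $C^2(\Omega)$, and a nonempty open set of starting points with the following property. Every corresponding run of Algorithm 5.1, with the choices of Section 5.2, is of type $(p,\gamma)$, accepts all its trial steps, and has $\|C(x_k)\|\ge1/2$ for all $k$.*

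*Proof.* Choose $\gamma'<\gamma$ with $\bar\omega:=p\,\omega(\gamma')>1$, and use $\gamma'$ in Section 7. Fix $\theta\in(\eta_1,\eta_2)$ and put

$$\Phi(t)=1-\theta\big(2t-(1+\bar\omega^2)t^2\big).$$

At $t_\star=2/(1+\bar\omega^2)<1$ we have $\Phi=1$ and $\Phi'=2\theta>0$. So there are $t_0<t_\star<t_1<1$, arbitrarily near $t_\star$, with $\Phi(t_0)\Phi(t_1)=1$. Extend $t_k$ with period two. Apply Lemma 7.3 with

$$\Lambda_k=1/t_k,\qquad c_0=1,\qquad c_{k+1}^2=\Phi(t_k)c_k^2,\qquad a_k=1,\qquad b_k=-\sigma_k .$$

We may assume $c_k>3/4$. At the vertex $\hat y_k$, formula (7.3) gives

$$h=c_k^2\big(2t_k-(1+\bar\omega^2)t_k^2\big)\ne0,\qquad d=c_k^2-c_{k+1}^2=\theta h.\tag{8.4}$$

Here $\vartheta=\chi$, so (7.5) reads $\xi_+=O_2$, $\chi_+=-\xi+O_2$. Let $U_k$ be the compact neighborhood of the $k$th vertex given by $\max\{2|\xi|,|\chi|,|x_3|\}\le\varepsilon$. For small $\varepsilon$, the trial step with radius $\delta_0$ maps $U_k$ into the interior of $U_{k+1}$.

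On these sets the first Craig iterate lies strictly outside the inner trust region. The reduced curvature is one, and the tangential minimizer lies strictly inside the trust region. Consequently $s$, $h$, $d$, $\psi$, and $\ell-\ell_+$ change by uniformly small amounts under a small $C^2$ perturbation of $(f,C)$. In particular, the trial step still maps $U_k$ into $U_{k+1}$. Also $\operatorname{cond}(PA)\le\gamma$ on $\Omega$, and $\|C\|\ge1/2$ on each $U_k$.

By (8.4), if we take first $\varepsilon$ and then the perturbation small, $|h|$ stays above a fixed positive number. At the same time $|\psi|$, $|\ell-\ell_+|$, and $|d/h-\theta|$ become as small as we wish.

Step 3 either keeps $\rho$ or replaces it by $\beta+2\psi/h\ge\beta/2$. Hence $\rho\ge\min\{1,\beta/2\}$ throughout, and

$$\frac{Ared}{Pred}=\frac{d/h+(\ell-\ell_+)/(\rho h)}{1-\psi/(\rho h)}\in(\eta_1,\eta_2).$$

By induction, a run started in the interior of $U_0$ accepts every step, keeps the radius $\delta_0$, and has $x_k\in U_k$. □

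### 8.4. The limit for other truncation rules

**Theorem 8.5.** *Fix admissible parameters, and replace $s^{\rm dog}$ by $s^{\rm best}$ in Algorithm 5.1.*

*If $(p-1)(\gamma-1)<2$, every run of type $(p,\gamma)$ terminates for every $\varepsilon_{tol}>0$.*

*If $(p-1)(\gamma-1)\ge2$, there are linear constraints and a matrix $P$ satisfying (5.1), and an infeasible $x_0$, such that every nonzero point of the Craig path with norm at most $r\delta_{\max}$ increases $\|C\|$. No rule that selects a point of the path then satisfies (2.1). For $f=x_3^2/2$, the best-point algorithm cannot leave $x_0$.*

*Proof.* The identity

$$(p^2-1)(\gamma^2-1)-4p\gamma=(p\gamma-1)^2-(p+\gamma)^2$$

shows that $\omega(p)\omega(\gamma)<1$ is equivalent to $(p-1)(\gamma-1)<2$. The first assertion follows from Lemma 6.4, (3.2), and Theorem 5.2.

For the second, take $P,A,b$ from Lemma 6.4, and scale $b$ so that $\|s^{(1)}\|\ge r\delta_{\max}$. Let $C(x)=Ax-b$ and $x_0=0$. The eligible points of the path all lie on its first segment, where $h<0$ except at zero. Thus $s^{\rm best}=0$. The third column of $A$ is zero, so (5.2) holds and $s^t=0$. □

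## 9. An explicit example

Lemma 7.1 gives no bound on the degree of $F$. With slightly larger condition numbers, one bilinear and one linear constraint are enough:

$$\begin{cases}\text{minimize}&\frac12x_3^2\\ \text{subject to}&3x_1+x_2-x_1x_2=0,\\ &x_2+6=0.\end{cases}\tag{9.1}$$

The unique solution is $(2/3,-6,0)$. The Jacobian has full rank on the box $\Omega=[-2,3]\times[-7,1]\times[-1,1]$, which contains it.

Take $P=I$, $\delta_0=\delta_{\max}$, and $r\delta_0=3$. In this section $y=(x_1,x_2)$, and we omit the zero third column of $A$.

| $y$ | $C$ | $A$ | $A^TC$ | $\Vert s^{(1)}\Vert$ | $s^{\rm dog}$ | $h=d$ |
|---|---|---|---|---|---|---|
| $y^+=(2,0)$ | $(6,6)$ | $\begin{bmatrix}3&-1\\0&1\end{bmatrix}$ | $(18,0)$ | $4$ | $(-3,0)$ | $27$ |
| $y^-=(-1,0)$ | $(-3,6)$ | $\begin{bmatrix}3&2\\0&1\end{bmatrix}$ | $(-9,0)$ | $5$ | $(3,0)$ | $-27$ |

Both Jacobians have condition number below $4.5$. The algorithm alternates between the two points with $Ared/Pred=1$. Nearby starting points are trapped as well.

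**Proposition 9.1.** *With these settings, the choices of Section 5.2, and $\varepsilon_{tol}<6$, Algorithm 5.1 never terminates on (9.1) from any starting point near enough to $(2,0,0)$. Its iterates approach a cycle of two infeasible points.*

*Proof.* Let $B^\pm$ be balls of small radius $\varepsilon$ about $y^\pm$. On them $\|C\|>6$, $\pm h>0$, and $d/h>\eta_1$. The normal component moves $y$ to $T(y)=y-3g/\|g\|$, where $g=A^TC$.

By (5.3), the first step is accepted and sets $x_3=0$. After that $\psi=0$, so $\rho\in\{1,\beta\}$ and $Ared/Pred=d/h$. Hence all steps are accepted, with radius $\delta_{\max}$, as long as the iterates remain in the balls.

Since $\partial g_2/\partial x_2=(1-x_1)^2+1$, the table gives

$$DT(y^+)e_2=\big(1-\tfrac{3\cdot2}{18}\big)e_2=\tfrac23e_2,\qquad DT(y^-)e_2=\big(1-\tfrac{3\cdot5}{9}\big)e_2=-\tfrac23e_2 .$$

Put $v_k=y_{k+2}-y_k$. Consecutive steps in $y$ have equal length, so $v_k$ is orthogonal to $y_{k+2}-2y_{k+1}+y_k$. While these three iterates lie alternately in the two balls, the latter vector is within $4\varepsilon$ of $\pm6e_1$. Thus $v_k$ is nearly parallel to $e_2$. For small $\varepsilon$ it follows that

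$$\|v_{k+1}\|=\|T(y_{k+2})-T(y_k)\|\le\tfrac34\|v_k\| .$$

For $y_0$ near enough to $y^+$ we have $\|y_0-y^+\|<\varepsilon/2$, $\|y_1-y^-\|<\varepsilon/2$, and $\|v_0\|<\varepsilon/8$. By induction the iterates stay in the balls, with $\sum_k\|v_k\|<\varepsilon/2$. So the even and the odd iterates both converge. □

## 10. Discussion and concluding remarks

The Craig dogleg algorithm of [6] is guaranteed to converge exactly when $p\,\omega(\gamma)<1$. This is also the region in which Lemma 6.3 verifies the hypotheses of the general theory. No sharper convergence analysis can therefore enlarge it.

Preconditioning the inner iteration alone gives little protection in the worst case. Since $\operatorname{cond}(A)\le p\gamma$, the condition forces $\operatorname{cond}(A)<2\gamma^2/(\gamma^2-1)$. For a Jacobian with condition number $10^4$, the guarantee needs $\gamma-1$ below about $10^{-4}$. If a constant $P$ is also applied to the constraints in the merit function, the case $p=1$ applies, and the threshold is again $1+\sqrt2$.

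There are inexpensive remedies that allow points off the Craig path. One may take whichever of $s^{\rm dog}$ and $s^{\rm cp}$ has the larger value of $h$. One may also scale $A^+b$ back into the trust region, as in [6, §9.2.2], or truncate unpreconditioned LSQR. Under the standard assumptions, each of these satisfies (2.1) with no further restriction on the conditioning.

Rejecting steps with $h\le0$ or $Pred\le0$ is not a sufficient remedy. It breaks the cycles of Theorem 8.4 and Section 9, but it leaves the runs of Theorem 8.2 unchanged. We do not claim that those runs survive perturbation of $f$ and $C$, and we leave open whether such a sign test gives convergence for generic problems.
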